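# The Capacity of Linear Encoders with Persistent Wire Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder with $k$ inputs is built from XOR gates, and each of its wires is erased independently with a fixed probability $p\in(0,1/2]$. The erasures are unknown to the decoder. They stay in place while $T$ independent uniform messages are encoded and sent over a binary symmetric channel of capacity $C$. When $T/\log_2k\to\tau<\infty$, we show that the supremum of the rates at which all $T$ messages can be decoded is exactly
$$\frac{C\,\tau}{\tau+h(p)/\log_2(1/p)},$$
where $h$ is the binary entropy. The converse holds for circuits of any size, depth and fan-in, and uses the polynomial Freiman–Ruzsa theorem. Circuits of depth two and growing fan-in attain this rate, and a single generator matrix does so if the channel is perfect. We also show that for fixed $T$, a positive rate requires $\Omega(k\log k)$ wires into nonlinear gates. The same method applies to von Neumann's model with bounded fan-in and a fixed noise level: a function of sensitivity $s$ needs $\Omega(s\log s)$ gates even when XOR gates are not counted.

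## I. Introduction

Linear codes achieve the capacity of the binary symmetric channel, so an optimal encoder needs nothing but XOR gates. This presumes that the gates are connected as designed. Hachem, Wang, Fragouli and Diggavi [1] asked which rates remain achievable when the edges in the factor graph of the generator matrix are erased at random. They gave a sufficient condition on a sequence of matrices, but no converse for erasures and no codes that meet the condition.

Two features of a physical encoder bear on this question. First, it need not evaluate a generator matrix in one step: it may have many layers, shared intermediate results and redundant wiring. Second, a defect lasts for more than one codeword, so the decoder has a chance to learn it.

Earlier work does not determine the best rate of such encoders. Yang, Grover and Kar [2], [3] make encoding reliable by embedding nonlinear decoders in the encoder, and they bound the total number of gates. The classical $\Omega(s\log s)$ bound for noisy circuits [4]–[6] also counts all gates. Noncoherent network coding [7]–[9] studies an unknown matrix that is fixed over a block. There, however, the law of the matrix is given and a faultless precoder is available, whereas here the faulty circuit is the only encoder and is the object being designed. Related limits of linear maps are known for sketches that solve many instances at once [10] and for lossy compression [11].

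We make two contributions. First, we find the capacity of linear encoders as a function of the number $T$ of uses over which the erasures persist. For uniform messages and $T\to\infty$ with $T\le k$, the optimal blocklength $n$ satisfies
$$nTC=(1+o(1))\Big(kT+\frac{h(p)}{\log(1/p)}\,k\log k\Big).$$
Next, we bound the amount of nonlinearity needed to avoid the second term. For fixed $T$, an encoder of positive rate must feed $\Omega(k\log k)$ wires into nonlinear gates, however many XOR gates it has.

Section II defines the model and Section III states the results. Section IV outlines the proof for long-lived erasures, and Section V gives the proof for short-lived ones. Section VI treats bit flips and noisy gates. Appendices A and B prove the two halves of the capacity theorem in full, and Appendix C contains the supporting lemmas.

## II. Problem Formulation

Logarithms are to base 2 and vectors are over $\mathbb F_2$. We write $|x|$ for Hamming weight, and $U_K$ for an independent uniform element of a subspace $K$. Throughout, $p\in(0,1/2]$ and $q\in[0,1/2)$ are fixed, $k\to\infty$, and
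$$C=1-h(q),\qquad \ell=\frac{\log k}{\log(1/p)},\qquad\text{so that } p^{\ell}=1/k .$$

### A. Error Model

An *encoder* is an acyclic circuit with $k$ inputs, in which $n$ gates are designated as outputs. Size, depth, fan-in and fan-out are unrestricted, and parallel wires are allowed. A gate is *linear* if it computes the XOR of its incoming wires or the negation of that XOR. Any other gate is *nonlinear*. Let $a$ be the number of wires that enter nonlinear gates. The encoder is *linear* if $a=0$.

Each wire is erased independently with probability $p$, and an erased wire delivers 0. The erasures are drawn once, and the circuit is then used on $T=T(k)$ independent uniform messages. These form the rows of $M\in\mathbb F_2^{T\times k}$. We call the $i$th column $u_i\in\mathbb F_2^T$ the *word* of input $i$. There is no precoding, and the encoder has no memory.

Each output bit passes through a binary symmetric channel with crossover probability $q$. The decoder knows the circuit but not the erasures. It sees all $T$ received vectors, and its error probability is $P_e=\Pr\{\hat M\ne M\}$. The probabilistic model of [1] is the case of a generator matrix (depth one) with $T=1$ and $q=0$.

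**Definition II.1 (Capacity).** For a given $T(k)$, a rate $R$ is *achievable* if there are linear encoders with $\liminf k/n\ge R$ and $P_e\to0$. The *capacity* is the supremum of the achievable rates.

### B. Reduction to a Random Generator Matrix

Let $B_i$ be the set of wires leaving input $i$. For such a wire $w$, put $b_w=0$ if it is erased and $b_w=1$ otherwise.

**Lemma II.1.** Take any encoder and decoder with error probability $P_e$, and let $N=n+a$. There are fixed vectors $v_w\in\mathbb F_2^N$ such that $M$ can be decoded with error probability at most $P_e$ from
$$r_t=\sum_{i=1}^kM_{ti}\,g_i+e_t\quad(1\le t\le T),\qquad g_i=\sum_{w\in B_i}b_wv_w. \tag{1}$$
Here $e_t$ is the channel noise on the first $n$ coordinates and is zero on the rest.

*Proof.* Fix the erasures outside $\bigcup_iB_i$ so that the conditional error probability is at most $P_e$. Every value in the circuit is then a linear form in the bits $M_{ti}b_w$, plus an affine function of the outputs of nonlinear gates. Collect these linear forms for the $n$ outputs and for the $a$ wires into nonlinear gates. This defines the $v_w$. From the last $a$ coordinates of $r_t$, one can evaluate the nonlinear gates in topological order. The first $n$ coordinates then give the vector actually received. ∎

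The rows $g_i$ are independent. Let $W_i$ be the span of $\{v_w:w\in B_i\}$.

**Lemma II.2.** Suppose $W_i$ has dimension $\rho$ modulo a subspace $V$. Then $g_i\bmod V$ takes each of its $2^\rho$ values with probability at least $p^\rho$, and $H(g_i\bmod V)\ge\rho\,h(p)$.

*Proof.* Choose $\rho$ wires whose vectors form a basis modulo $V$, and condition on the other $b_w$. ∎

We will also use a standard way of generating $b_w$. With probability $2p$ the wire is *fair* and $b_w$ is uniform. Otherwise $b_w=1$.

## III. Main Results

### A. Main Result: Long-Lived Erasures

**Theorem III.1.** Let $T\to\infty$, and put
$$n^*=\frac kC\Big(1+\frac{h(p)\,\ell}{T}\Big).$$

(a) Every sequence of encoders with $P_e\to0$ satisfies $n+a/C\ge(1-o(1))\,n^*$.

(b) If also $T\le k$, there are linear encoders of depth at most two with $n\le(1+o(1))\,n^*$ and $P_e\to0$. If $q=0$, they can be taken to be generator matrices.

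The formula has a simple reading. Each input needs about $\ell$ wires, or else some input loses all of them. The erasure pattern of these wires has entropy $k\ell h(p)$. The theorem says that a linear encoder pays for this entropy in full, in addition to the $kT$ message bits, although the decoder is never asked to find the erasures.

### B. Main Result: Short-Lived Erasures

**Theorem III.2.** Fix $\epsilon\in(0,1)$, and let $T\ge1$ be arbitrary. If
$$(n+a)\,T\le(1-\epsilon)\,2p\,(1-2^{-T})\,k\ell,$$
then $P_e\to1$.

For fixed $T$, a reliable linear encoder therefore has $n=\Omega(k\log k)$, and a reliable encoder of positive rate has $a=\Omega(k\log k)$.

The first order is attained by repetition. For $T\le k$, sending $O(\log k)$ copies of each input is reliable, by Hoeffding's inequality and a union bound. For $q=0$ the second order is attained with $n=k$, by letting output $i$ be the OR of $\lceil2\ell\rceil$ wires from input $i$.

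### C. Discussion: Comparing the Two Regimes

Theorem III.1 covers $\tau>0$ in the following statement, and Theorem III.2 covers $\tau=0$.

**Corollary III.1.** If $T/\log k\to\tau\in[0,\infty)$, the capacity is
$$\frac{C\,\tau}{\tau+h(p)/\log(1/p)}.$$

Both converses use only the erasures on wires that leave the inputs. Making every other wire perfect would not increase the capacity.

Averaging over the messages is essential. If all $T$ messages are equal, the decoder learns no more than it would from one use over a perfect channel, and Theorem III.2 applies with $T=1$.

For fixed $T$ we determine only the order $k\log k$ of the optimal blocklength, and not its constant.

## IV. Long-Lived Erasures

This section outlines the proof of Theorem III.1. Appendices A and B contain the complete arguments.

### A. Proof of the Converse (sketch)

By Fano's inequality, the erasures can add at most about $nTC-kT$ bits to the entropy of the received vectors. If $n$ is too small, many inputs each add less than $h(p)\ell$ bits on top of the noise caused by the others.

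Suppose that this noise, seen inside $W_i$, were uniform on a coset of a subspace $K$ of codimension $\rho$. By Lemma II.2, input $i$ would add at least $\rho h(p)$ bits, so $\rho<\ell$. Then $g_i$ would fall in $K$ with probability at least $p^\rho\gg1/k$, and the input would be masked. Among many such inputs, some would be masked.

The difficulty is that the noise of a general circuit has no evident subspace structure. We obtain that structure from the repeated use of the encoder. We give the decoder about $\sqrt T$ extra uses over a perfect channel. At some point one more use teaches it almost nothing, much as in the pinning lemma [12]. The noises of two consecutive uses are then nearly independent inside $W_i$. Their sum has the same entropy as each of them, because the sum of two uniform messages is another uniform message.

The polynomial Freiman–Ruzsa theorem [13] now makes the noise close in entropy to a uniform distribution on a coset. Reverse hypercontractivity [14] turns this closeness into the required estimate for events of probability near $1/k$. The first of these tools was earlier combined with symmetry, for Reed–Muller codes, in [15].

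### B. The Construction (sketch)

Small groups of inputs are encoded by short codes of rate close to $C$. The decoder learns the row space of each damaged short code from the received vectors, as in subspace coding [7], and reads the surviving rows from it. This recovers all but a small fraction of the words.

Each input also feeds about $\ell$ check gates of fan-in about $T/h(p)$. At this fan-in, the $T$ bits of a check are just enough to identify its erasures. The checks repair the remaining words one at a time. A rough estimate followed by local repair is familiar from community detection [16].

## V. Short-Lived Erasures

*Proof of Theorem III.2.* We work with (1), remove the channel noise, and tell the decoder which wires are fair. It receives $r=\sum_iu_i\otimes g_i$, in a space of dimension $NT$. Let
$$V_i=\operatorname{span}\{u_j\otimes v_w:\ j\le i,\ w\in B_j\text{ fair}\},\qquad \ell'=\lceil(1-\epsilon/2)\ell\rceil .$$
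Expose the inputs in order, each word before its wires. An input with $u_i\neq0$ is *strong* if $u_i\otimes W_i$ has dimension at least $\ell'$ modulo $V_{i-1}$, and *weak* otherwise.

For a strong input, choose $\ell'$ wires whose vectors $u_i\otimes v_w$ are independent modulo $V_{i-1}$. Then $\dim V_i-\dim V_{i-1}$ is at least the number of fair wires among them. This number is $\mathrm{Bin}(\ell',2p)$, independently of the past.

With probability $1-o(1)$, a sum of $\lceil(1-\epsilon/2)(1-2^{-T})k\rceil$ such variables exceeds $NT$, because $(1-\epsilon/2)^2>1-\epsilon$. So there are fewer strong inputs than that. The number of nonzero words is $(1-2^{-T}-o(1))k$. Hence, with probability $1-o(1)$, at least $\epsilon k/5$ inputs are weak.

Call a weak input *hidden* if $u_i\otimes g_i\in V_{i-1}$. By Lemma II.2, applied to the vectors $u_i\otimes v_w$, this has conditional probability at least $p^{\ell'}\ge p\,k^{-1+\epsilon/2}$. The number of hidden inputs thus tends to infinity in probability.

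Given $M$ and the fair wires, $r$ is uniform on a coset of $V_k$. Suppose $i$ is hidden, and replace $u_i$ by 0. The new law is uniform on a coset of a subspace that lies between $V_{i-1}$ and $V_k$. That coset contains $\sum_{j\ne i}u_j\otimes g_j$, and hence it contains $r$. So the modified message is at least as likely as the true one.

The posterior probability of the true message therefore tends to zero in probability, and (9) in Appendix C gives $P_e\to1$. ∎

For $p=1/2$ and $T=1$, a linear encoder acts as a sketch for $k$ simultaneous equality tests. A bound of the same order for that problem appears in [10].

## VI. Further Error Models

The argument of Section V also applies to bit flips and to the computation of a single bit. A Boolean function $f$ has *sensitivity* $s$ if $s$ is the largest number, over inputs $x$, of coordinates whose flip changes $f(x)$.

**Theorem VI.1.** Let $f$ have sensitivity $s$, and let a circuit compute $f$ with error probability at most $1/3$ on every input.

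(a) Suppose each wire flips independently with a fixed probability $p\in(0,1/2)$. Then, for large $s$,
$$a+1>\frac{p\,s\log s}{8\log(1/p)} .$$

(b) Suppose instead that the wires are perfect, the fan-in is at most a constant $\Delta$, and each gate flips its output independently with a fixed probability $p_0\in(0,1/2)$. Then the circuit has $\Omega(s\log s)$ nonlinear gates.

Part (b) strengthens the bound of [4]–[6] from all gates to nonlinear gates. Parity needs no nonlinear gate without noise, but $\Omega(k\log k)$ of them with noise. For small $p_0$ and a suitable basis, this matches the known upper bound on total size [17].

### A. Wire Flips

Let $x$ be sensitive in coordinates $1,\dots,s$, and let $x^i$ be $x$ with coordinate $i$ flipped. Fix the other inputs, and condition on all noise except the flips $\xi_w$ on $B_1,\dots,B_s$. As in Lemma II.1, the output on input $m$ is a function of
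$$\sum_{i\le s}y_i\in\mathbb F_2^{a+1},\qquad y_i=\sum_{w\in B_i}(m_i+\xi_w)v_w .$$
Here a fair wire has uniform $\xi_w$, and any other wire has $\xi_w=0$.

Put $\ell'=\lceil\log s/(2\log(1/p))\rceil$ and suppose that $a+1\le ps\ell'/4$. Start with $V=\{0\}$ and go through $i=1,\dots,s$. If $W_i$ has dimension at least $\ell'$ modulo $V$, reveal which of its wires are fair and add their vectors to $V$. Otherwise call $i$ weak and reveal nothing. As in Section V, at least $3s/4$ inputs are weak with probability $1-o(1)$.

Condition on what was revealed, and consider the inputs $x$ and $x^i$ for weak $i$. The fair wires add $U_V$ to the sum. So the output is a fixed randomized function of the independent variables $y_i\bmod V$, for $i$ weak.

As in Lemma II.2, each value of $y_i\bmod V$ has probability at least $p^{\ell'-1}\ge s^{-1/2}$. Under $x$, the likelihood ratios of $x^i$ against $x$ are therefore independent, have mean 1, and are at most $\sqrt s$. Their average over weak $i$ has variance $o(1)$. Hence the output law under $x$ is within $o(1)$ in total variation of the average of the laws under these $x^i$. Averaging over the conditioning gives
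$$\frac13\ \ge\ \frac1s\sum_{i\le s}\Pr\{\text{output}=f(x)\mid x^i\}\ \ge\ \frac34\cdot\frac23-o(1).$$
This contradiction proves (a). ∎

### B. Gate Flips

We move noise from the gates to the wires, following [4], [5]. The probability that a gate outputs 1 is a function $\varphi$ of its inputs, with values in $\{p_0,1-p_0\}$. Wire flips act on such functions by an invertible linear operator, which tends to the identity as $p\to0$.

For small enough $p=p(p_0,\Delta)$, the preimage of $\varphi$ thus has values in $[0,1]$. It defines a randomized gate that behaves exactly like the original when fed through noisy wires. For a linear gate, the new gate is the same gate followed by an independent flip. The proof of (a) applies after conditioning on the coins of the gates. Since the number of nonlinear gates is at least $a/\Delta$, (b) follows. ∎

## Appendix A. Detailed Analysis of the Converse

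Suppose that Theorem III.1(a) fails. Then, for some $\epsilon\in(0,1)$ and along a subsequence, $P_e\to0$ and
$$(nC+a)\,T\le(1-\epsilon)\,k\,(T+h(p)\ell). \tag{2}$$
We work with the channel (1) and take $k$ large.

### A. Many Inputs Add Little Entropy

Let $r=(r_1,\dots,r_T)$. We have $H(r)\le NT$ and $N-H(e_1)=nC+a$. Fano's inequality gives $I(M;r)\ge(1-o(1))kT$. Therefore
$$0\le H(r\mid M)-TH(e_1)\le(1-\epsilon)\,k\,h(p)\ell-(\epsilon-o(1))\,kT .$$
It follows that $T=O(\ell)$, and then (2) gives $NT=O(k\ell)$.

Add $T_0=\lceil\sqrt T\rceil$ *clean* uses, numbered $T+1,\dots,T'=T+T_0$. They have the same rows $g_i$, fresh uniform messages, and $e_t=0$. From now on $M$ includes these messages. For $S\subseteq[k]$ let
$$\Phi(S)=H\Big(\big(e_t+\textstyle\sum_{i\in S}M_{ti}g_i\big)_{t\le T'}\ \Big|\ M\Big)-TH(e_1).$$
The function $\Phi$ is nondecreasing, has $\Phi(\emptyset)=0$, and is submodular by (8). The clean uses add at most $T_0N=o(k\ell)$ bits, so
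$$\Phi([k])\le(1-\epsilon+o(1))\,k\,h(p)\ell .$$

Build a set $S$ of size $\lceil(1-\epsilon/4)k\rceil$ by repeatedly adding the input with the largest gain in $\Phi$. By submodularity, the final gain of any $i\notin S$ is at most the gain of each greedy step. Hence
$$\Phi(S\cup\{i\})-\Phi(S)\le\Phi([k])/|S|\qquad(i\notin S). \tag{3}$$

Put $z_t=e_t+\sum_{i\in S}M_{ti}g_i$. Let $\mathcal P_t$ consist of $z_1,\dots,z_{t-1}$ and the bits $M_{t'i}$ with $t'\le t$ and $i\in S$. We will use the following fact twice.

> **Symmetry.** Adding a clean use to any other use, in both the message and the vector $z$, preserves the joint law of the messages and of $(z_t)_{t\le T'}$.

For a random vector $y$ independent of these variables, define
$$J_t(y)=H(z_t+y\mid\mathcal P_t)-H(z_t\mid\mathcal P_t)=I(y;\,z_t+y,\,\mathcal P_t).$$
This is nondecreasing on $T<t\le T'$, because discarding an earlier clean use turns the observation at time $t+1$ into a copy of the one at time $t$.

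Fix $i\notin S$ and condition on its word $u_i\in\mathbb F_2^{T'}$. If $u_i$ has a 1 in a clean position, the symmetry operations can turn it into the last unit vector. The conditional gain in (3) is then $J_{T'}(g_i)$. For other $u_i$ the gain is nonnegative. So the left side of (3) is at least $(1-2^{-T_0})J_{T'}(g_i)$. Since $(1-\epsilon)/(1-\epsilon/4)<1-\epsilon/2$, we get
$$J_t(g_i)\le(1-\epsilon/2)\,h(p)\,\ell\qquad(i\notin S,\ T<t\le T'). \tag{4}$$

### B. A Time at Which Little Is Learned

Let $\kappa_i(t)=J_t(U_{W_i})$. We claim that $2p\,\kappa_i(t)\le J_t(g_i)$.

For $F\subseteq B_i$, let $\psi(F)$ be $J_t$ of a uniform element of $\operatorname{span}\{v_w:w\in F\}$. By (8), $\psi$ is submodular. After ordering the wires, this gives
$$\psi(F)\ge\sum_{w\in F}\big[\psi(\{w'\le w\})-\psi(\{w'<w\})\big].$$
Take $F$ to be the set of fair wires. Conditioning on $F$ reduces entropy, so $J_t(g_i)\ge\mathbb E\,\psi(F)\ge2p\,\psi(B_i)$. This proves the claim.

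Thus $\kappa_i(t)$ is nondecreasing on $T<t\le T'$ and lies in $[0,\ell/(2p)]$. Average its increments over $t$ and over $i\notin S$, and apply Markov's inequality. We obtain one time $t\in[T+2,T']$ and a set $\mathcal I\subseteq[k]\setminus S$ with $|\mathcal I|\ge\epsilon k/9$ such that
$$\kappa_i(t)-\kappa_i(t-1)\le\delta:=\frac{\ell}{p\,(T_0-1)}\qquad(i\in\mathcal I). \tag{5}$$
This $t$ is fixed from now on. Note that $\delta=O(\ell/\sqrt T)$.

### C. The Noise Is Nearly Uniform on a Coset

Fix $i\in\mathcal I$, write $W=W_i$, and choose a linear projection $\pi$ of $\mathbb F_2^N$ onto $W$. Put
$$X=\pi z_t,\qquad A=\pi z_{t-1},\qquad\Theta=(\mathcal P_t,\ z_t\bmod W).$$
For $y$ with values in $W$ we have $J_t(y)=H(X+y\mid\Theta)-H(X\mid\Theta)$. In particular,
$$H_1:=H(X\mid\Theta)=\dim W-\kappa_i(t).$$

Let $\Lambda$ be $\Theta$ with $z_{t-1}$ replaced by $z_{t-1}\bmod W$, so that $\Theta$ is equivalent to $(\Lambda,A)$. Uses $t-1$ and $t$ are both clean, and adding either one to the other acts bijectively on $\Lambda$. By symmetry,
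$$H(A\mid\Lambda)=H(X\mid\Lambda)=H(A+X\mid\Lambda)=:H_0 .$$
Since $\Lambda$ determines $(\mathcal P_{t-1},\,z_{t-1}\bmod W)$, we have $H_0\le\dim W-\kappa_i(t-1)$. By (5), $H_0\le H_1+\delta$.

The next step is a case of the entropic Balog–Szemerédi–Gowers lemma [13, Lemma A.2], which we prove directly. Let $X'$ be a conditionally independent copy of $X$ given $\Theta$. Each of the pairs $(X,X')$ and $(A+X,A+X')$ determines $X+X'$, and together they determine $(A,X,X')$. Hence
$$\begin{aligned}4H_0&\ge H(X,X'\mid\Lambda)+H(A+X,A+X'\mid\Lambda)\\&\ge H(A,X,X'\mid\Lambda)+H(X+X'\mid\Lambda)\\&\ge H_0+2H_1+H(X+X'\mid\Theta).\end{aligned}$$
This gives $H(X+X'\mid\Theta)-H(X\mid\Theta)\le3\delta$.

Let $X_\theta$ have the law of $X$ given $\Theta=\theta$. Apply Theorem C.1 to each $X_\theta$ to get a subspace $K_\theta\subseteq W$. Let $\rho_\theta$ be its codimension in $W$, and let $D_\theta=H(X_\theta+U_{K_\theta})-H(X_\theta)$. Averaging over $\theta$,
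$$\mathbb E\,D_\theta+\mathbb E\,H(X_\theta\bmod K_\theta)\le33\,\delta. \tag{6}$$
By (8) and Lemma II.2,
$$\begin{aligned}H(X_\theta+g_i)-H(X_\theta)&\ge H(X_\theta+U_{K_\theta}+g_i)-H(X_\theta+U_{K_\theta})\\&=H\big((X_\theta+g_i)\bmod K_\theta\big)-H(X_\theta\bmod K_\theta)\\&\ge\rho_\theta\,h(p)-H(X_\theta\bmod K_\theta).\end{aligned}$$
The left side has average $J_t(g_i)$. So (4) and (6) give
$$\mathbb E\,\rho_\theta\le(1-\epsilon/2+o(1))\,\ell. \tag{7}$$

### D. Decoding Fails

Let $\lambda=\ell\,T^{-1/4}$. Since $T\to\infty$ and $T=O(\ell)$, we have $\lambda\to\infty$, $\delta/\lambda\to0$ and $2^\lambda=k^{o(1)}$.

Let $Q$ be the conditional probability mass function of $z_t$ given $\mathcal P_t$. Define the event
$$\mathcal E_i=\{Q(z_t+g_i)\ge2^{-2\lambda}Q(z_t)\}.$$
Call $i\in\mathcal I$ *vulnerable* if
$$\Pr\{\mathcal E_i\mid\mathcal P_t,z_t\}\ge p^{(1-\epsilon/4)\ell}\,2^{-2\lambda/p}=k^{-1+\epsilon/4-o(1)} .$$

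On the coset $z_t+W_i$, the function $Q$ is proportional to the law of $X_\theta$. So Lemma C.1 applies for each $\theta$, and by (6) its exceptional set has total probability $o(1)$. By (7) and Markov's inequality, $\rho_\theta\le(1-\epsilon/4)\ell$ with probability at least $\epsilon/4-o(1)$. Each $i\in\mathcal I$ is therefore vulnerable with probability at least $\epsilon/5$.

It follows that, with probability at least $\epsilon/10$, a fraction at least $\epsilon/10$ of $\mathcal I$ is vulnerable. Given $(\mathcal P_t,z_t)$, the events $\mathcal E_i$ are independent, because $\mathcal I$ is disjoint from $S$. By Chebyshev's inequality, with probability at least $\epsilon/10-o(1)$, at least $k^{\epsilon/4-o(1)}$ of them occur. In that case
$$\Sigma:=\sum_{i\in\mathcal I}\frac{Q(z_t+g_i)}{Q(z_t)}\ge k^{\epsilon/5}.$$

Now consider an observer who must find $x=(M_{ti})_{i\in\mathcal I}$. It is given $r_1,\dots,r_t$, all other message bits of these uses, and the rows $g_i$ for $i\notin S$.

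The observer can achieve error probability at most $P_e$. It adds fresh channel noise to $r_t$ and runs the decoder on $r_1,\dots,r_{T-1}$ and that vector.

On the other hand, its posterior probability for a candidate $x'$ is proportional to
$$Q\Big(z_t+\sum_{i\in\mathcal I}(x_i+x_i')g_i\Big).$$
The true $x$ thus has posterior probability at most $1/(1+\Sigma)$. By (9), every rule errs with probability at least $\epsilon/10-o(1)$. This contradicts $P_e\to0$ and proves Theorem III.1(a). ∎

## Appendix B. Detailed Analysis of the Construction

Fix $\epsilon\in(0,1/2)$. It suffices to achieve $n\le(1+O(\epsilon))n^*$ with $P_e\to0$, since $\epsilon$ can then be sent to zero slowly. Put
$$c=\lfloor T^{1/5}\rfloor,\qquad n_0=\lceil(1+3\epsilon)c/C\rceil .$$

### A. The Short Code

**Lemma B.1.** Some $c\times n_0$ generator matrix $G_0$ has error probability $2^{-\Omega(c)}$ over $T$ uses.

*Proof.* Draw $G_0$ with independent Bernoulli$(\epsilon/4)$ entries. The matrix $G'$ left after the erasures has independent Bernoulli$((1-p)\epsilon/4)$ entries. Let $\mathcal C$ be its row space. With probability $1-2^{-\Omega(c)}$, both of the following hold.

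1. For each $i$, row $i$ of $G'$ is nonzero, and the other rows are linearly independent on the coordinates outside the support of row $i$ of $G_0$.
2. Except with probability $2^{-\Omega(c)}$, the channel noise $e$ is the unique lightest element of $e+\mathcal C$.

For the first property, each row of $G_0$ has weight at most $\epsilon n_0/2$, except with exponentially small probability. This leaves at least $(1+\epsilon)c$ coordinates, and Lemma C.2 applies with $q=0$. The second property follows from Lemma C.2 and Markov's inequality. Fix a $G_0$ for which both hold with probability $1-2^{-\Omega(c)}$ over the erasures.

By the first property, $G'$ has rank $c$, and its row $i$ is the only nonzero element of $\mathcal C$ supported within row $i$ of $G_0$. So $\mathcal C$ determines $G'$.

The received vectors are independent samples of $U_{\mathcal C}+e$. The decoder estimates $\mathcal C$ by maximum likelihood among the at most $2^{cn_0}$ subspaces of dimension $c$. By Lemma C.3, each wrong subspace gives a law at total variation distance $\Omega(1/c)$. Its Bhattacharyya coefficient with the true law is thus at most $1-\Omega(1/c^2)$. So the estimate is wrong with probability at most
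$$2^{cn_0}\,2^{-\Omega(T/c^2)}=2^{-\Omega(c^3)} .$$
Nearest-codeword decoding then finds all $T$ messages, except with probability $T2^{-\Omega(c)}=2^{-\Omega(c)}$. ∎

### B. The Encoder

Split the inputs into groups of size $c$, and feed each group to its own copy of $G_0$. Inputs left over by rounding, here and below, are sent by repetition at a total cost of $o(k)$ outputs.

If $T\ge\log^{10}k$, then $k2^{-\Omega(c)}\to0$ and we are done. Otherwise put
$$L=\lceil(1+\epsilon)\ell\rceil,\qquad d=\lfloor(1-\epsilon)T/h(p)\rfloor,\qquad\nu=\lfloor k/(cd)\rfloor ,$$
so that $\nu>dL$ for large $k$.

Index the groups by $\{0,\dots,d-1\}\times\mathbb Z_\nu$. A *line* is a set $\{(j,x+jy):0\le j<d\}$, with $x\in\mathbb Z_\nu$ and $1\le y\le L$. Each group lies on $L$ lines. Since $\nu>dL$, two distinct lines share at most one group.

Each line has $c$ *check gates*. The $j$th is the XOR of the $j$th inputs of the $d$ groups on the line. These $c$ gates are fed to another copy of $G_0$. If $q=0$, they are used as outputs directly, and the encoder is a generator matrix. In either case
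$$n\le\frac{n_0}{c}\,k\Big(1+\frac Ld\Big)+o(k)\le(1+O(\epsilon))\,n^* .$$

### C. Analysis of the Probability of Error

The decoder first decodes every copy of $G_0$. This gives estimates of the words of all inputs and check gates. It then revises each input separately, always using these first estimates.

Let input $i$ belong to group $\Gamma$. On each of the $L$ lines through $\Gamma$, it feeds a check gate whose word is
$$y=b\,u_i+\sum_{j=1}^{d-1}b_j\,u_{(j)} .$$
Here the $u_{(j)}$ are words from the other groups on the line, and $b,b_1,\dots,b_{d-1}$ indicate which wires survive.

Since $(d-1)h(p)\le(1-\epsilon)T$, there is a typical set $\mathcal T$ of at most $2^{(1-\epsilon/2)T}$ patterns that contains $(b_1,\dots,b_{d-1})$ with probability $1-o(1)$. The *ideal list* of the line is
$$\Big\{y+\sum_jb_j'\,u_{(j)}:\ b'\in\mathcal T\Big\}.$$
The decoder forms the same list from its estimates. Call the line *spoiled* if one of these estimates is wrong or the true pattern is outside $\mathcal T$. On an unspoiled line, the decoder's list is the ideal list, and it contains $b\,u_i$.

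Condition on the words of $\Gamma$ and on the erasures between $\Gamma$ and the check gates. The $L$ lines are then independent, because they share no other group. For each line we have two bounds.

* It is spoiled with probability $o(1)$. Indeed, except with probability $cp^{d-1}$, each of its check gates keeps a wire from outside $\Gamma$, and its $c$ check words are then independent and uniform. Lemma B.1 therefore applies to all the copies of $G_0$ involved. There are at most $d$ of these, and $d\,2^{-\Omega(c)}\to0$.
* A fixed word $v\notin\{0,u_i\}$ lies in its ideal list with probability at most $2^{-\epsilon T/2}$. Indeed, for each $b'$, the equation $\sum_j(b_j+b'_j)u_{(j)}=v+bu_i$ has a nonzero right side, so it holds with probability at most $2^{-T}$.

Since $p^L\le k^{-1-\epsilon}$, we can fix $\alpha\in(0,1/6)$ such that $2^{h(3\alpha)L}p^{(1-3\alpha)L}=o(1/k)$. The decoder outputs a nonzero word that lies in more than $2\alpha L$ of its lists, or 0 if there is none. It is correct unless one of three events occurs.

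1. At most $3\alpha L$ of the wires from $i$ to check gates survive. This has probability $o(1/k)$ by the choice of $\alpha$.
2. More than $\alpha L$ lines are spoiled. This has probability at most $2^L\,(o(1))^{\alpha L}$.
3. Some $v\notin\{0,u_i\}$ lies in more than $\alpha L$ ideal lists. This has probability at most $2^{T+L-\epsilon\alpha TL/2}$.

Since $L=\Theta(\log k)$ and $T\to\infty$, the last two bounds are also $o(1/k)$. A union bound over the inputs proves Theorem III.1(b). ∎

## Appendix C. Some Supporting Mathematical Results

### A. Standard Facts and Cited Theorems

For independent random vectors $X,Y,Z$, data processing gives $I(Z;X+Y+Z)\le I(Z;X+Z)$. Equivalently,
$$H(X+Y+Z)-H(X+Y)\le H(X+Z)-H(X). \tag{8}$$

In any estimation problem, a guess with posterior probability at most $\eta$ is right with conditional probability at most $\eta$. So every rule satisfies
$$\Pr\{\text{correct}\}\le\eta+\Pr\{\text{the true value has posterior probability}>\eta\}. \tag{9}$$

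**Theorem C.1 (Polynomial Freiman–Ruzsa [13, Theorem 1.8]).** Let $X,X'$ be independent and identically distributed in a finite-dimensional space over $\mathbb F_2$. There is a subspace $K$ with
$$\big[H(X+U_K)-H(X)\big]+H(X\bmod K)\le11\,\big[H(X+X')-H(X)\big].$$

In the notation of [13], this is the inequality $2\,d[X;U_K]\le11\,d[X;X]$.

**Theorem C.2 (Reverse hypercontractivity, after Borell; see [14]).** Let $x$ be uniform on $\mathbb F_2^m$, and let $\xi$ be independent of $x$ with independent Bernoulli$(p)$ entries. If $\mathcal A$ and $\mathcal B$ both have density $\sigma$, then
$$\Pr\{x\in\mathcal A,\ x+\xi\in\mathcal B\}\ge\sigma^{1/p}.$$

### B. Masking by a Nearly Uniform Noise

**Lemma C.1.** Let $g=\sum_wb_wv_w$ be as in (1), and let $W$ be the span of the $v_w$. Let $X$ have law $\mu$ on $W$, let $K\subseteq W$ have codimension $\rho$, and put $D=H(X+U_K)-H(X)$. For every $\lambda>0$,
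$$\Pr_g\{\mu(x+g)\ge2^{-2\lambda}\mu(x)\}\ge p^\rho\,2^{-2\lambda/p} \tag{10}$$
for all $x$ outside a set of $\mu$-measure at most $(D+1)/\lambda+2^{1-\lambda}$.

*Proof.* Let $\bar\mu$ be the law of $X+U_K$, and let $f=\mu/\bar\mu$. Then $\mathbb E_\mu\log f=D$. The negative part of $\log f$ has mean at most 1, since $f\log(1/f)\le1$. Hence
$$\mu\{f>2^\lambda\}\le(D+1)/\lambda,\qquad\mu\{f<2^{-\lambda}\}\le2^{-\lambda}.$$
Let $\mathcal B$ be the set of $x$ with $2^{-\lambda}\le f(x)\le2^\lambda$ for which (10) fails. It remains to show that $\mu(\mathcal B)\le2^{-\lambda}$.

Choose a set $B'$ of $\rho$ wires whose vectors form a basis of $W$ modulo $K$. Let $\phi$ be the projection onto $K$ along their span, and put
$$\tilde g=\sum_{w\notin B'}b_w\,\phi(v_w).$$
Given the bits outside $B'$, exactly one setting of the bits in $B'$ makes $g=\tilde g$. So $\Pr\{g=y\}\ge p^\rho\Pr\{\tilde g=y\}$ for all $y\in K$.

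The vectors $\phi(v_w)$ with $w\notin B'$ span $K$. Choose a basis among them and condition on the remaining bits. In this basis, $\tilde g$ is a fixed vector plus independent Bernoulli$(p)$ entries.

Fix a coset of $K$. Let $\mathcal B_0$ be the part of $\mathcal B$ in it, of density $\sigma$. If $x$ and $x+g$ both lie in $\mathcal B_0$, then $\mu(x+g)\ge2^{-2\lambda}\mu(x)$, because $\bar\mu$ is constant on the coset. For $x$ uniform on the coset, the definition of $\mathcal B$ and Theorem C.2 give
$$\sigma\,p^\rho\,2^{-2\lambda/p}\ \ge\ \Pr\{x\in\mathcal B_0,\ x+g\in\mathcal B_0\}\ \ge\ p^\rho\,\sigma^{1/p}.$$
Since $\sigma\le1$, this forces $\sigma\le2^{-2\lambda}$. Summing over the cosets, $\mu(\mathcal B)\le2^\lambda\bar\mu(\mathcal B)\le2^{-\lambda}$. ∎

### C. Two Lemmas on Short Codes

**Lemma C.2.** Fix $\sigma\in(0,1/2)$, $q\in[0,1/2)$ and $\epsilon>0$. Let $G$ be a $c\times m$ matrix with independent Bernoulli$(\sigma)$ entries, where $m\ge(1+\epsilon)c/(1-h(q))$. Let $e\in\mathbb F_2^m$ be independent Bernoulli$(q)$ noise. With probability $1-2^{-\Omega(c)}$, we have $|xG+e|>|e|$ for all $x\neq0$.

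*Proof.* Choose $q'\in(q,\,q+\sigma(1-2q))$ and an integer $j_0$ such that, with $\beta=(1-2\sigma)^{j_0}$,
$$(1+\epsilon)\big(1-h(q')-\log(1+\beta)\big)>1-h(q).$$
By Hoeffding's inequality, $|e|\le q'm$ except with exponentially small probability. It remains to bound the probability that $|xG+e|\le q'm$ for some $x\ne0$.

If $|x|=j\ge1$, the bits of $xG+e$ are independent, with mean
$$\tfrac12\big(1-(1-2q)(1-2\sigma)^j\big)\ge q+\sigma(1-2q).$$
Hoeffding's inequality handles the polynomially many $x$ with $j\le j_0$. The remaining $x$ contribute at most
$$2^c\,2^{mh(q')}\Big(\frac{1+\beta}2\Big)^m=2^{-\Omega(c)} .\qquad\blacksquare$$

**Lemma C.3.** Let $\mathcal C\ne\mathcal C'$ be subspaces of $\mathbb F_2^m$ of equal dimension, and let $e$ be Bernoulli$(q)$ noise. Suppose that $e$ is the unique lightest element of $e+\mathcal C$ except with probability $\zeta=2^{-\Omega(m)}$. Then the total variation distance $\eta$ between $U_{\mathcal C}+e$ and $U_{\mathcal C'}+e$ is $\Omega(1/m)$.

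*Proof.* If $q=0$, then $\eta\ge1/2$. So let $q>0$, and take $v\in\mathcal C'\setminus\mathcal C$. The law of $U_{\mathcal C'}+e$ is invariant under adding $v$. Hence $U_{\mathcal C}+e$ and $U_{\mathcal C}+e+v$ are within $2\eta$ in total variation.

Let $\phi(y)$ be a fixed lightest element of the coset $y+\mathcal C$. Applying $\phi$ to both variables shows that the law of $\phi(e+v)$ is within $2\eta+\zeta$ of the law of $e$.

Call a vector *safe* if $\phi$ fixes all its Hamming neighbors. The noise $e$ is unsafe with probability at most $m\zeta/q$. So $\phi(e+v)$ is unsafe with probability at most
$$\eta'=2\eta+\zeta+m\zeta/q .$$

The vector $\omega(e)=e+\phi(e+v)$ lies in $v+\mathcal C$, so it is nonzero. When $\phi(e+v)$ is safe, flipping one coordinate of $e$ leaves $\omega(e)$ unchanged. Replace the coordinates of $e$ one at a time by those of an independent copy. Each intermediate vector has the law of $e$, so $\omega$ changes with probability at most $m\eta'$ in total.

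Hence there is a fixed $\omega_0\ne0$ with $\phi(e+v)=e+\omega_0$, except with probability $m\eta'$. The laws of $e+\omega_0$ and $e$ are then within $(m+1)\eta'$. Any coordinate in the support of $\omega_0$ shows that their distance is at least $1-2q$. Thus $\eta'\ge(1-2q)/(m+1)$, and so $\eta=\Omega(1/m)$. ∎
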